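# Optimal Generalization Bounds for $k$-Partite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaram and Agarwal bounded the generalization error of $k$-partite ranking algorithms in terms of rank-shatter coefficients. Their bound uses a worst-case variance and concerns the expected error under the empirical class probabilities; they left the case of the true class probabilities open. We show that, uniformly over a function class, the expected error under the true probabilities is controlled by an empirical likelihood interval. To first order, its radius is the logarithm of a rank-shatter coefficient plus $\ln(1/\delta)$. The result is distribution-free, holds for every sample size, and allows arbitrary misranking costs. We then prove that it is asymptotically optimal, with the exact constant, at each nondegenerate distribution, among all bounds that measure a class by its rank-shatter coefficients.

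## 1 Introduction

A film archive asks a viewer to grade some films from one to five. It then searches a large family of scoring rules for one that orders these films well. How well will the chosen rule order the rest of the collection? The answer should depend on the size of the family. It should also depend on the rule: one that makes almost no mistakes is easier to assess than an erratic one. Finally, it must allow for the viewer having met, by chance, unusually many films of some grade.

This is an instance of *$k$-partite ranking*. A sample $S=((x_1,y_1),\dots,(x_M,y_M))$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$. An algorithm selects a function $f:\mathcal X\to\mathbb R$ from a class $\mathcal F$. The main theorem of Rajaram and Agarwal [12, Theorem 2] states that, with probability at least $1-\delta$,

$$|\widehat R(f;S)-R(f;\hat\rho)|<\sqrt{\frac{8V\ln(4r_2/\delta)}{M}}.\tag{1}$$

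Here $r_2$ is a rank-shatter coefficient, $V$ is a worst-case variance factor, and $\hat\rho$ is the vector of empirical class probabilities. The bound is the same for every $f$. It also says nothing about the error $R(f;\rho)$ under the true class probabilities, which [12] poses as an open problem.

Inequality (1) extends the bipartite bound of [1]. The U-statistic methods of Clémençon, Lugosi and Vayatis [3] do apply to the true probabilities. If the pairwise comparisons have VC dimension $d$, they give after normalization a worst-case deviation of order $\gamma^{-1}\sqrt{d/M}$, where $2\gamma$ is the probability that two ratings differ. They also give faster excess-risk rates under noise conditions. Empirical variance bounds for a single U-statistic appear in [11, 8].

Our intervals are a form of Owen's empirical likelihood [10]. For ordinary averages, divergence balls yield uniform variance-sensitive bounds [5], and relative-entropy balls are optimal in a large-deviation sense [13]. Ming et al. [9] recently proved an exact finite-sample inequality for a single mean, which we use below. We know of no earlier ranking bound that is uniform over infinite classes and has the optimal constant at each distribution.

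Section 2 defines the intervals, Section 3 gives the generalization bounds, and Section 4 gives matching lower bounds. All proofs are in the appendix.

## 2 $k$-Partite Ranking Error and Likelihood Intervals

Fix costs $w_{lm}=w_{ml}\ge0$ with $w_{ll}=0$, and let $\bar w$ be the largest. The costs in [12] are $|m-l|^\alpha$ for $l\ne m$. Put
$$\lambda(u,v)=\mathbf I_{\{u>v\}}+\tfrac12\mathbf I_{\{u=v\}},\qquad \gamma(\pi)=\sum_{l<m}\pi_l\pi_m .$$

**Definition 1 (Score model).** A *score model* is a distribution $Q=(\pi;Q_1,\dots,Q_k)$ on $\mathbb R\times\mathcal Y$, with class probabilities $\pi$ and class-conditional laws $Q_l$, such that $\gamma(\pi)>0$. Its ranking error is
$$R(Q)=\frac1{\gamma(\pi)}\sum_{l<m}\pi_l\pi_m w_{lm}\iint\lambda(u,v)\,dQ_l(u)\,dQ_m(v).$$

**Definition 2 (Empirical and expected error).** Let $\widehat P^f=(\hat\rho;\widehat P^f_1,\dots,\widehat P^f_k)$ be the empirical distribution of the scored sample $S^f=((f(x_i),y_i))_{i\le M}$. Let $P^f_l$ be the law of $f(x)$ given $y=l$. Define
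$$\widehat R(f;S)=R(\widehat P^f),\qquad R(f;\pi)=R(\pi;P_1^f,\dots,P_k^f).$$

These agree with the definitions in [12]. We write $\rho$ for the true class probabilities, and
$$n_l=M\hat\rho_l,\qquad C_l=\frac{\sum_m w_{lm}\hat\rho_m}{\gamma(\hat\rho)},\qquad V=\sum_l\hat\rho_lC_l^2 .$$
If the sample contains only one rating, its empirical error is undefined and our bounds make no assertion. We make the usual measurability assumptions on $\mathcal F$.

**Definition 3 (Likelihood interval).** For a score model $P$ with class probabilities $\rho$, let $\mathcal B(P;s,t)$ be the set of score models $Q=(\pi;Q_1,\dots,Q_k)$ with
$$M\,\mathrm{KL}(\rho\|\pi)\le s,\qquad M\,\mathrm{KL}(P\|Q)\le t .$$
Let $R^-(P;s,t)$ and $R^+(P;s,t)$ be the infimum and supremum of $R$ over this set, and let $I(P;s,t)=[R^-,R^+]$.

The model $Q$ may put mass outside the support of $P$. For an interval $I$ and $\kappa\ge1$, we write $\kappa I$ for the interval with the same midpoint and $\kappa$ times the length.

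## 3 Generalization Bounds

We give a bound for finite classes and then one for arbitrary classes. For $0<\delta\le1$ and $N\ge1$, define
$$\tau_m(a)=a+2m+m\ln(1+a/m),\qquad a_0=\tau_1(\ln(1/\delta)),$$
$$s=\tau_k(a_0),\qquad t(N)=\tau_{2k}(\ln N+4k+a_0)+k .$$
With $L_0=\ln(1/\delta)$ and $L=\ln(N/\delta)$, these radii satisfy
$$s=L_0+O\big(k\ln(2+L_0/k)\big),\qquad t(N)=L+O\big(k\ln(2+L/k)\big).$$
The radius $s$ does not depend on $N$, because all functions in the class are evaluated on the same ratings.

**Theorem 1.** *Let $\mathcal F$ be finite. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f;\rho)\in I\big(\widehat P^f;s,t(|\mathcal F|)\big).$$

We obtain this as a limiting case of the next theorem.

**Definition 4 (Rank-shatter coefficient [12]).** The *pattern* of $f$ on a list of rated instances is the family of signs of $f(x_i)-f(x_j)$ over pairs with $y_i<y_j$. The coefficient $r(\mathcal F,n_1,\dots,n_k)$ is the largest number of patterns that $\mathcal F$ realizes on a list with $n_l$ instances of each rating $l$. We abbreviate $r_q=r(\mathcal F,qn_1,\dots,qn_k)$.

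**Theorem 2.** *Let $\mathcal F$ be any class, let $q\ge2$ be an integer, and put $\kappa_q=1+8q/(q-1)^2$ and $t=t(r_q)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies all of the following:*

*(a)* $R(f;\rho)\in\kappa_q\, I(\widehat P^f;s,t)$;

*(b)* $R(f;\hat\rho)\in\kappa_q\, I(\widehat P^f;0,t)$;

*(c)* $\displaystyle|\widehat R(f;S)-R(f;\hat\rho)|\le\min\left\{\kappa_q\sqrt{\frac{Vt}{2M}},\ \sqrt{\frac{6V\ln(4r_2/\delta)}{M}}\right\}.$

Part (a) is our main result, and it answers the question left open in [12]. The first bound in (c) is a relaxation of (b). It replaces the constant $8$ in (1) by $\frac12+o(1)$ whenever $q\to\infty$ and $t\sim\ln(4r_2/\delta)$. The second bound in (c) is routine. We include it so that the theorem improves (1) for all parameter values.

The proof adjusts one rating at a time, using the fact that the error is affine in each class-conditional law. As in Devroye [4], a large ghost sample keeps the constant sharp. Symmetrization then controls only mixtures of the empirical and true laws, and we reach the true law by quadratic extrapolation.

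The larger ghost sample costs little. For linear functions on $\mathbb R^d$, the standard bound $(2em/d)^d$ on the sign patterns of $m\ge d$ linear forms gives $r_q\le(eq^2M^2/d)^d$ when $M^2\ge d$. For fixed $d$, taking $q=\lceil\ln M\rceil$ gives $\kappa_q\to1$ and $\ln r_q\le(2+o(1))d\ln M$, the same first-order estimate as for $q=2$.

To express the intervals in closed form we need two variances.

**Definition 5 (Variance components).** For a score model $P$ with class probabilities $\rho$, let $h$ be the symmetric kernel with $h((u,l),(v,m))=w_{lm}\lambda(u,v)-R(P)$ for $l<m$, and $h=0$ for $l=m$. Put $\phi(z)=\gamma(\rho)^{-1}\int h(z,z')\,dP(z')$, and
$$\sigma_0^2(P)=\operatorname{Var}_P\big(\mathbf E_P[\phi\mid y]\big),\qquad \sigma_1^2(P)=\mathbf E_P\big[\operatorname{Var}_P(\phi\mid y)\big].$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every score model $P$ and all $s,t\ge0$,*
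$$\big|R^\pm(P;s,t)-R(P)\mp\Delta\big|\le\frac{C\bar w\,t}{M\gamma(\rho)},\qquad
\Delta=\sqrt{\frac2M}\ \max_{0\le a\le\min(s,t)}\big(\sigma_0\sqrt a+\sigma_1\sqrt{t-a}\big).$$

With $\hat\sigma_j=\sigma_j(\widehat P^f)$, Theorem 2(a) therefore gives the fully empirical bound
$$|\widehat R(f;S)-R(f;\rho)|\le\kappa_q\left(\hat\sigma_1\sqrt{\frac{2t}M}+\hat\sigma_0\sqrt{\frac{2s}M}+\frac{C\bar w\,t}{M\gamma(\hat\rho)}\right).\tag{2}$$

For $P=\widehat P^f$, the function $\phi(u,l)+\widehat R(1-\hat\rho_l)/\gamma(\hat\rho)$ lies in $[0,C_l]$ and has mean $2\widehat R$. Hence
$$\hat\sigma_1^2\le\min\{V/4,\ 2\bar w\widehat R/\gamma(\hat\rho)\}.$$
In particular, (2) has order $t/(M\gamma(\hat\rho))$ at zero empirical error, where $\hat\sigma_0$ also vanishes.

The gain can be large even for a poor ranking function. Take five equally likely ratings, costs $|m-l|$, and continuous scores independent of the ratings. Then $V\to16.7$ and $\hat\sigma_1^2\to25/24$. The factor $2\hat\sigma_1^2$ multiplying the complexity in (2) is about 64 times smaller than the factor $8V$ in (1).

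## 4 Lower Bounds

We now compare our intervals with every bound that can be computed from the scored sample.

**Definition 6.** A measurable function $U:(\mathbb R\times\mathcal Y)^M\to\mathbb R$ is an *$(N,\delta)$-bound* if the following holds for every $\mathcal X$, every $\mathcal D$, and every class of at most $N$ functions. With probability at least $1-\delta$, all $f$ in the class satisfy $R(f;\rho)\le U(S^f)$.

A class of $N$ functions has all its rank-shatter coefficients at most $N$. So any bound that uses $\mathcal F$ only through an upper estimate $N$ of such a coefficient is an $(N,\delta)$-bound.

**Theorem 4.** *Let $U$ be an $(N,\delta)$-bound with $\delta<1$, let $P$ be a score model, and let $T\sim P^M$. For every $Q\in\mathcal B(P;L_0,L)$ and $0<\eta<1$,*
$$\Pr\big\{U(T)<R((1-\eta)Q+\eta P)\big\}\le\frac{20}{\eta^3L_0}.$$
*If $Q$ and $P$ have the same class probabilities, this probability is also at most $2\delta+12/(\eta^3L)$.*

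The proof is a change of measure in which $N$ ranking functions share one sequence of ratings. Comparing likelihood regions centered at $P$ and at the empirical distribution then gives exact optimality.

**Theorem 5.** *Fix $k$, the costs, and a score model $P$ with all $\rho_l>0$. Let $M\to\infty$, with $N$ and $\delta<1$ depending on $M$ so that $L\to\infty$. Assume either*

*(i) $\sigma_1(P)>0$ and $L=O(M)$, or*

*(ii) $R(P)=0$, $w_{lm}>0$ for $l\neq m$, and $L=o(M)$.*

*Let $\widehat P$ be the empirical distribution of $T\sim P^M$. For every sequence of $(N,\delta)$-bounds $U$ and every fixed $\epsilon>0$, with probability at least $1-2\delta-o(1)$,*
$$U(T)-R(\widehat P)\ \ge\ (1-\epsilon)\big(R^+(\widehat P;s,t(N))-R(\widehat P)\big).$$
*In case (ii), $R^+(\widehat P;s,t(N))=(C^*+o_P(1))L/M$, where*
$$C^*=\frac1{\gamma(\rho)}\max_l\max\Big\{\sum_{m<l}w_{lm}\rho_m,\ \sum_{m>l}w_{lm}\rho_m\Big\}.$$

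Thus the upper bound of Theorem 1 cannot be improved by a constant factor, even by a bound designed for the particular $P$. The same holds for Theorem 2(a) with $q\to\infty$ and $r_q$ replaced by an upper estimate $N$. Case (i) includes $L$ proportional to $M$, where the remainder in (2) is no longer negligible but the interval remains optimal.

## 5 Conclusion

For a fixed number of ratings, we have determined to first order the best upper bound on the expected error that rank-shatter coefficients can support. It is a likelihood bound with two radii, one for the ratings and one for the scored sample.

The optimality statement has two limits. Our radii contain terms at least linear in $k$, so we do not claim sharpness when $k$ is comparable to $L$. Also, bounds that use more than a count of patterns are outside the comparison. For example, chaining can remove a factor $\sqrt{\ln M}$ from the worst-case deviation of a fixed VC class [3].

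## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

[2] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

[3] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2), 2008.

[4] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 1982.

[5] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20, 2019.

[6] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4), 2006.

[7] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

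[8] A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. In *COLT*, 2018.

[9] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[10] A. B. Owen. *Empirical Likelihood*. Chapman & Hall/CRC, 2001.

[11] T. Peel, S. Anthoine, and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. In *NIPS*, 2010.

[12] S. Rajaram and S. Agarwal. Generalization bounds for $k$-partite ranking. In *Proceedings of the NIPS 2005 Workshop on Learning to Rank*, 2005.

[13] B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 67(6), 2021.

## Appendix: Proofs

We write $Qg=\int g\,dQ$, and $\mathbf e_z$ for the unit mass at $z$. Besides textbook inequalities, we use two published results.

* **Feige [6].** If $X_1,\dots,X_n$ are independent, nonnegative and have mean 1, then $\Pr\{\sum_iX_i<n+\frac12\}\ge\frac1{13}$.
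* **Agrawal [2].** For $0\le\beta<1$, $\ \mathbf E\exp(\beta M\,\mathrm{KL}(\hat\rho\|\rho))\le(1-\beta)^{-(k-1)}$.

If $\mathbf Ee^{\beta X}\le(1-\beta)^{-k}$ for all $\beta\in[0,1)$, then Markov's inequality with $\beta=a/(a+k)$ gives
$$\Pr\{X>\tau_k(a)\}\le e^{-a}\qquad(a\ge0).\tag{3}$$
By concavity, $\tau_k(a)+\tau_k(a')\le\tau_{2k}(a+a')$.

### A.1 Two lemmas

The first lemma combines an inequality of Ming et al. [9] with the duality of Honda and Takemura [7]. We include a direct proof.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent with values in a finite set $\Omega$, and let $g:\Omega\to\mathbb R$. Let $\bar P$ be the average of their laws and $\widehat P$ their empirical law. There is a distribution $Q$ on $\Omega$, depending on the $Z_i$, such that $Qg\ge\bar Pg$ almost surely and*
$$\Pr\{n\,\mathrm{KL}(\widehat P\|Q)>a\}\le e^{-a}\qquad(a\ge0).$$

*Proof.* Let $z^*$ maximize $g$. If $g(z^*)=\bar Pg$, take $Q=\widehat P$. Otherwise define
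$$\xi=\frac{\bar Pg-g}{g(z^*)-\bar Pg},\qquad X_i=\xi(Z_i),\qquad W(\theta)=\prod_i(1+\theta X_i).$$
Then $X_i\ge-1$, $\sum_i\mathbf EX_i=0$ and $\xi(z^*)=-1$.

If $\widehat P\xi\le0$, take $Q=\widehat P$. Otherwise a maximizer $\theta$ of $W$ on $[0,1]$ is positive, and $W(\theta)>1$. Put
$$Q^0=\frac1n\sum_i\frac{\mathbf e_{Z_i}}{1+\theta X_i},\qquad \beta=Q^0\xi=\frac{W'(\theta)}{nW(\theta)}.$$
Here $\beta\ge0$, and $\beta=0$ unless $\theta=1$. So $Q^0$ has mass $1-\theta\beta=1-\beta$. The distribution $Q=Q^0+\beta\mathbf e_{z^*}$ satisfies $Q\xi=0$ and $n\,\mathrm{KL}(\widehat P\|Q)\le\ln\max_{[0,1]} W$.

Let $\vartheta=\inf\{\theta\in[0,1]:W(\theta)>e^a\}$, with $\vartheta=1$ if this set is empty. Fix $u\in[0,1)$ and tilt the law of $(X_i)$ by a density proportional to $W(u)$. The coordinates remain independent. The function $W'(u)/W(u)=\sum_iX_i/(1+uX_i)$ is increasing in each of them, and its tilted mean is
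$$\sum_i\frac{\mathbf EX_i}{1+u\mathbf EX_i}\le\sum_i\mathbf EX_i=0.$$
The event $\{\vartheta\ge u\}$ is decreasing. Harris's correlation inequality therefore gives $\mathbf E[W'(u)\mathbf I_{\{\vartheta\ge u\}}]\le0$. Integrating over $u$ yields $\mathbf EW(\vartheta)\le1$. Since $W(\vartheta)=e^a$ whenever $\max W>e^a$, the tail bound follows. ∎

Fix $\pi$ with $\gamma(\pi)>0$. Let $\Phi(Q_1,\dots,Q_k)$ denote either $R(\pi;Q_1,\dots,Q_k)$ or its negative. With all arguments but the $l$th fixed, $\Phi=Q_lg$ for a bounded function $g$, which we call the *coefficient* of $Q_l$. Because ties count one half, $g$ equals the mean of its one-sided limits at every point.

**Lemma 2.** *Let $(u_i,y_i)$ be finitely many rated scores, with weights $v_i\ge0$ summing to at most 1 within each rating. Define*
$$H(u,v)=\sup\Big\{\Phi(Q_1,\dots,Q_k):\ Q_l\ge\sum_{i:y_i=l}v_i\mathbf e_{u_i}\text{ for all }l\Big\}.$$
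*The supremum is attained by placing the leftover mass of each rating $l$ at one point $z_l$. Its value depends on $u$ only through the signs of $u_i-u_j$ for $y_i\ne y_j$.*

*Proof.* By affinity, each leftover measure in turn can be replaced by a point mass without decreasing $\Phi$. There are then finitely many possible orderings, so the supremum is attained. Clearly $H$ depends on $u$ only through the weak ordering of the $u_i$.

Define a *run* to be a maximal set of indices that have the same rating and compare identically with every index of another rating. If a run contains distinct scores, the closed interval they span contains no $u_j$ from outside the run. We claim that collapsing such a run to one point of this interval leaves $H$ unchanged. All choices of that point give the same ordering of the $u_i$.

Collapsing cannot decrease $H$. Keep optimal points $z_l$ fixed, and move the whole run to whichever of its scores has the largest coefficient.

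Collapsing cannot increase $H$ either. Take optimal points $z_l$ for the collapsed configuration. Any $z_l$ tied with the run can be moved slightly up or down without decreasing $\Phi$, since its coefficient is a step function equal to the mean of its one-sided limits. Do this for one $l$ at a time. A small neighborhood of the run now contains no other point. We can spread the run there in its original order without changing $\Phi$.

After all runs are collapsed, the stated signs determine the entire weak ordering. Indeed, two distinct runs of the same rating compare differently with some index of another rating. ∎

### A.2 The bound for a fixed rating sequence

Condition on the ratings. Let $J_f(c)$ be the smallest closed interval containing all values $R(\pi;Q_1,\dots,Q_k)$ subject to
$$\sum_ln_l\,\mathrm{KL}(\widehat P_l^f\|Q_l)\le c.\tag{4}$$
Ratings with $n_l=0$ contribute nothing to (4). For these we set $\widehat P^f_l=P^f_l$.

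**Lemma 3.** *Let $a\ge0$ and $c=\tau_k(\ln r_q+4k+a)+k$. With conditional probability at least $1-e^{-a}$, every $f\in\mathcal F$ satisfies $R(f;\pi)\in\kappa_qJ_f(c)$.*

*Proof.* Fix the sign of $\Phi$, and let $\Phi_f^+$ be its supremum subject to (4). With $u_i=f(x_i)$,
$$\Phi_f^+=\sup\Big\{H(u,v):\ \sum_i\ln\frac1{n_{y_i}v_i}\le c\Big\}.$$
For one inequality, divide each atom of $Q_l$ equally among the sample points of rating $l$ located there. The other follows from the inequality of arithmetic and geometric means. By Lemma 2, $\Phi_f^+$ depends on $f$ only through its pattern on $S$.

Fix a set $A\subseteq\mathcal Y$ containing all ratings with $n_l=0$. Put $\eta_l=1/(qn_l+1)$ and
$$P_l^{A,f}=\begin{cases}n_l\eta_l\widehat P_l^f+(1-n_l\eta_l)P_l^f,&l\in A,\\ \widehat P_l^f,&l\notin A.\end{cases}$$
Let $\mathcal E$ be the event that $\Phi(P^{A,f})>\Phi_f^+$ for some $f$.

*Step 1: the ghost sample.* For each $i$ with $y_i\in A$, draw $q-1$ further independent instances of rating $y_i$. Together with $x_i$ they form a *row*. We call the sample and the ghost instances together the *pool*. Give a pool point of rating $l$ weight $\eta_l$ if $l\in A$, and weight $1/n_l$ otherwise. Let $H_f$ be the quantity in Lemma 2 for these weights and the scores given by $f$. We claim that, for fixed $S$ and $f$,
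$$\Pr\{H_f\ge\Phi(P^{A,f})\}\ge13^{-k}.\tag{5}$$

Start from $P^{A,f}$. For each $l\in A$ in turn, replace the $l$th argument by
$$\eta_l\Big(\mathbf e_z+\sum_{x\text{ in the pool with rating }l}\mathbf e_{f(x)}\Big),$$
where $z$ is chosen as follows. Let $g$ be the current coefficient, and put $g^*=\sup g$ and $\mu=g^*-P_l^fg$. Choose $z$ with $g^*-g(z)\le\mu/2$, which is possible also when $\mu=0$. With $n'=(q-1)n_l$, the change in $\Phi$ is
$$\eta_l\Big((n'+1)\mu-(g^*-g(z))-\sum_{\text{ghosts }x\text{ with rating }l}\big(g^*-g(f(x))\big)\Big).$$
Given the earlier steps, the $n'$ summands are independent, nonnegative and have mean $\mu$. If $\mu>0$, Feige's inequality shows that the change is nonnegative with probability at least $1/13$. If $\mu=0$, the change is zero almost surely. This proves (5), and hence
$$\Pr(\mathcal E)\le13^k\Pr\{\exists f:H_f>\Phi_f^+\}.\tag{6}$$

*Step 2: one pattern.* We may generate the pool first and then select the sample point uniformly from each row, independently. Condition on the pool. Both $H_f$ and $\Phi_f^+$ depend on $f$ only through its pattern on the pool, and there are at most $r_q$ patterns.

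Fix a representative $f$ of one pattern, and points $z_l$ attaining $H_f$. For $l\in A$ with $n_l>0$, the maximizing argument is $(1-\eta_l)\bar P_l+\eta_l\mathbf e_{z_l}$. Here $\bar P_l$ is the empirical law of the pool scores of rating $l$. It is also the average of the laws of the $n_l$ selected scores.

Process these ratings in order. At rating $l$, the current coefficient $g$ depends only on the pool and on selections in earlier ratings. Lemma 1 gives $Q_l'$ with $Q_l'g\ge\bar P_lg$, such that $D_l=n_l\mathrm{KL}(\widehat P_l^f\|Q_l')$ is conditionally stochastically dominated by a standard exponential variable. Replace the $l$th argument by
$$Q_l=(1-\eta_l)Q_l'+\eta_l\mathbf e_{z_l}.$$
This does not decrease $\Phi$, and
$$n_l\mathrm{KL}(\widehat P_l^f\|Q_l)\le D_l+n_l\ln\Big(1+\frac1{qn_l}\Big)\le D_l+1.$$

The unprocessed ratings contribute nothing to (4). So $\Phi_f^+\ge H_f$ whenever $\sum_lD_l\le c-k$. Successive conditioning gives $\mathbf Ee^{\beta\sum D_l}\le(1-\beta)^{-k}$. By (3),
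$$\Pr\{H_f>\Phi_f^+\}\le e^{-4k-a}/r_q.$$
Summing over patterns and using (6) gives $\Pr(\mathcal E)\le13^ke^{-4k-a}$.

*Step 3: extrapolation.* There are two signs and at most $2^k$ sets $A$, and $2\cdot26^k\le e^{4k}$. Thus, with probability at least $1-e^{-a}$, we have $R(\pi;P^{A,f})\in J_f(c)$ for all $f$ and $A$.

On this event consider
$$p(\epsilon)=R\big(\pi;(\epsilon\widehat P_l^f+(1-\epsilon)P_l^f)_{l\le k}\big),$$
a polynomial of degree at most two. Since $n_l\eta_l\le1/q$, for $\epsilon\in[1/q,1]$ each argument is a convex combination of the possible values of $P_l^{A,f}$. Affinity in each argument gives $p(\epsilon)\in J_f(c)$ on this range.

By interpolation at $-1,0,1$, a quadratic bounded in absolute value by 1 on $[-1,1]$ is bounded by $2u^2-1$ at any $|u|\ge1$. Rescaling $[1/q,1]$ to $[-1,1]$ sends $0$ to $u=-(q+1)/(q-1)$, for which $2u^2-1=\kappa_q$. Applying this to $p$ minus the midpoint of $J_f(c)$ gives $R(f;\pi)=p(0)\in\kappa_qJ_f(c)$. ∎

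### A.3 Proofs of Theorems 1 and 2

*Theorem 2(a).* Let $D=M\,\mathrm{KL}(\hat\rho\|\rho)$ and $Y=\inf\{a\ge0:D\le\tau_k(a)\}$. Agrawal's inequality and (3) give $\Pr\{Y>a\}\le e^{-a}$.

When $Y\le a_0$, apply Lemma 3 with $\pi=\rho$ and $a=a_0-Y$. Then $D\le s$, and
$$D+c\le\tau_k(Y)+\tau_k(\ln r_q+4k+a_0-Y)+k\le t.$$
By the chain rule for relative entropy, $J_f(c)\subseteq I(\widehat P^f;s,t)$. Dilation by $\kappa_q$ preserves this inclusion. Hence (a) fails with probability at most
$$\mathbf E\min\{1,e^{Y-a_0}\}\le(1+a_0)e^{-a_0}\le3\delta/e^2.$$

*Theorem 2(b).* Apply Lemma 3 with $\pi=\hat\rho$ and $a=a_0$. The failure probability is at most $e^{-a_0}\le\delta/e^2$.

*Theorem 2(c).* When $\pi=\hat\rho$, the coefficient of $Q_l$ has oscillation at most $\hat\rho_lC_l$. For $Q\in\mathcal B(\widehat P^f;0,t)$, the Pinsker and Cauchy–Schwarz inequalities give
$$|R(Q)-\widehat R(f;S)|\le\sum_l\hat\rho_lC_l\sqrt{\tfrac12\mathrm{KL}(\widehat P_l^f\|Q_l)}\le\sqrt{Vt/(2M)}.$$
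So the first bound follows from (b).

For the second, condition on the ratings and draw a ghost sample $S'$ with the same ratings. Changing the $i$th instance changes $\widehat R$ by at most $C_{y_i}/M$, and the squares of these numbers sum to $V/M$. By the Efron–Stein inequality, $\widehat R(f;S')$ has standard deviation at most $v=\sqrt{V/(4M)}$. Its mean is $R(f;\hat\rho)$. By Cantelli's inequality, it is at least $R(f;\hat\rho)-v$ with probability at least $1/2$. Therefore
$$\Pr\{\exists f:R(f;\hat\rho)-\widehat R(f;S)>u+v\}\le2\Pr\{\exists f:\widehat R(f;S')-\widehat R(f;S)>u\}\le2r_2e^{-Mu^2/(2V)}.$$
The last step applies McDiarmid's inequality, for each pattern, to independent swaps between $S$ and $S'$. The difference has mean zero under the swaps, and the $i$th swap changes it by at most $2C_{y_i}/M$. The other tail is symmetric.

Taking $u=\sqrt{2V\ln(10r_2/\delta)/M}$ gives total failure probability at most $0.4\delta$. Since $\ln(4r_2/\delta)\ge\ln4$, we have $u+v\le2.25\sqrt{V\ln(4r_2/\delta)/M}$, and $2.25<\sqrt6$. Finally, $4/e^2+0.4<1$, which completes the proof of Theorem 2.

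*Theorem 1.* Since $r_q\le|\mathcal F|$, part (a) holds for every $q$ with radius $t(|\mathcal F|)$. As $q\to\infty$, these events decrease to the event in Theorem 1. ∎

### A.4 Proof of Theorem 3

We first recall the linear case. If $Pg=0$, $Pg^2=\sigma^2$ and $|g|\le b$, then
$$\sigma\sqrt{2a}-2ba\le\sup_{\mathrm{KL}(P\|Q)\le a}Qg\le\sigma\sqrt{2a}+ba.\tag{7}$$
To see this, note that for $0<\theta<1/b$,
$$-P\ln(1\pm\theta g)\le\frac{\theta^2\sigma^2}{2(1-\theta b)}.$$
Jensen's inequality gives $P\ln(1-\theta g)\le\mathrm{KL}(P\|Q)-\theta Qg$. The choice $\theta=\sqrt{2a}/(\sigma+b\sqrt{2a})$ proves the upper bound. With the same $\theta$, the law $dQ=(1+\theta g)\,dP$ proves the lower bound. If $a=0$ or $\sigma=0$, the upper bound follows by a limit in $\theta$, and $Q=P$ gives the lower bound.

Now put $\gamma=\gamma(\rho)$, $b=\bar w/\gamma$ and $\varepsilon=t/M$. Since $|\phi(u,l)|\le b(1-\rho_l)$ and $\sum_l\rho_l(1-\rho_l)^2\le2\gamma$, we have
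$$\sigma_0^2+\sigma_1^2=P\phi^2\le2\bar w^2/\gamma.$$
If $\varepsilon>\gamma/100$, both $\Delta$ and $\bar w$ are $O(b\varepsilon)$, and the theorem follows from $0\le R\le\bar w$. So assume $\varepsilon\le\gamma/100$.

Let $Q\in\mathcal B(P;s,t)$ and $\nu=Q-P$. Extend $h$ bilinearly to measures. As $h(P,P)=0$,
$$R(Q)-R(P)=\frac{h(Q,Q)}{2\gamma(\pi)}=\frac{2\gamma\,Q\phi+h(\nu,\nu)}{2\gamma(\pi)}.$$
Pinsker's inequality gives $|h(\nu,\nu)|\le2\bar w\varepsilon$. Also,
$$\gamma(\pi)-\gamma=\sum_l(\pi_l-\rho_l)(1-\rho_l)-\tfrac12\sum_l(\pi_l-\rho_l)^2.$$
Applying (7) to the centered function $l\mapsto1-\rho_l$ and to $\phi$ gives
$$|\gamma(\pi)-\gamma|\le2\sqrt{\gamma\varepsilon}+2\varepsilon,\qquad |Q\phi|=O(\bar w\sqrt{\varepsilon/\gamma}).$$
It follows that $R(Q)-R(P)=Q\phi+O(b\varepsilon)$.

Write $\phi_0(l)=P_l\phi(\cdot,l)$ and $\phi_1=\phi-\phi_0$. Both are bounded by $b$ in absolute value. Let
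$$d_0=\mathrm{KL}(\rho\|\pi),\qquad d_1=\sum_l\rho_l\mathrm{KL}(P_l\|Q_l),\qquad \zeta_l=|\sqrt{\pi_l}-\sqrt{\rho_l}|.$$
Then $\sum_l\zeta_l^2\le d_0$. Moreover, $|\pi_l-\rho_l|\le2\sqrt{\rho_l}\zeta_l+\zeta_l^2$ and $|Q_l\phi_1|\le b\min\{1,\sqrt{2\mathrm{KL}(P_l\|Q_l)}\}$. Hence
$$\Big|\sum_l(\pi_l-\rho_l)Q_l\phi_1\Big|\le2b\sqrt{2d_0d_1}+bd_0=O(b\varepsilon).$$
We conclude that
$$R(Q)-R(P)=\sum_l\pi_l\phi_0(l)+\sum_l\rho_lQ_l\phi_1+O(b\varepsilon).$$

By (7), the two sums together have absolute value at most $\sigma_0\sqrt{2d_0}+\sigma_1\sqrt{2d_1}+b\varepsilon\le\Delta+b\varepsilon$.

Conversely, let $a$ attain the maximum in $\Delta$. Take $\pi_l=\rho_l(1\pm\theta_0\phi_0(l))$ and $dQ_l=(1\pm\theta_1\phi_1)\,dP_l$, using the tilts from (7) with budgets $a/M$ and $(t-a)/M$. This model lies in $\mathcal B(P;s,t)$ and has error $R(P)\pm\Delta+O(b\varepsilon)$. ∎

### A.5 Proof of Theorem 4

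Let $Q'=(1-\eta)Q+\eta P$, with class probabilities $\pi'$. Take $\mathcal X=\mathbb R^N$, and let $\mathcal F$ consist of the coordinate functions. Draw $y$ from $\pi'$ and, given $y$, draw the coordinates independently from $Q'_y$. Every $f\in\mathcal F$ has expected error $R(Q')$.

Let $E=\{U<R(Q')\}$, and let $p$ be its conditional probability under $Q'^M$ given the ratings. The $N$ scored samples are conditionally independent given the ratings. So the validity of $U$ implies
$$\delta\ge\mathbf E[1-(1-p)^N]\ge\tfrac12\mathbf E\min\{1,Np\}.$$
That is,
$$Q'^M\{p\ge1/N\}+N\,Q'^M\big(E\cap\{p<1/N\}\big)\le2\delta.$$

Let $\Lambda_0$ and $\Lambda$ be the log-likelihood ratios of $P^M$ to $Q'^M$ for the ratings and for the whole sample. Change measure using $\Lambda_0$ on $\{p\ge1/N\}$, which depends only on the ratings. Use $\Lambda$ on $E\cap\{p<1/N\}$. For any $\alpha_0$ and $\alpha_1$, this gives
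$$P^M(E)\le P^M\{\Lambda_0>\alpha_0\}+P^M\{\Lambda>\alpha_1\}+2\delta\max\{e^{\alpha_0},e^{\alpha_1}/N\}.\tag{8}$$

By convexity, $\mathbf E_P\Lambda\le(1-\eta)L$. Let $v$ be the density of the absolutely continuous part of $Q'$ with respect to $P$. Since $v\ge\eta$, Taylor's theorem gives $v-1-\ln v\ge\frac\eta2\ln^2v$. As $Pv\le1$, we obtain $\operatorname{Var}_P\Lambda\le2L/\eta$. By Chebyshev's inequality,
$$P^M\{\Lambda>(1-\eta/2)L\}\le8/(\eta^3L).$$
The same argument applies to $\Lambda_0$ and $L_0$.

Take $\alpha_0=(1-\eta/2)L_0$ and $\alpha_1=(1-\eta/2)L$. The last term of (8) is at most $2e^{-\eta L_0/2}\le4/(\eta L_0)$, which proves the first claim. If the class probabilities agree, then $\Lambda_0=0$, and taking $\alpha_0=0$ proves the second. ∎

### A.6 Proof of Theorem 5

Write $t=t(N)=(1+o(1))L$.

*Case (i).* Put $\omega=\sqrt{L/M}$, so that $M^{-1/2}=o(\omega)$. By the Glivenko–Cantelli theorem and the law of large numbers, $\sigma_1(\widehat P)\to\sigma_1(P)$. Apply Theorem 3 with radii $0$ and a small constant multiple of $L$. For some $c>0$, with probability tending to one,
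$$R^+(\widehat P;s,t)-R(\widehat P)\ge c\,\omega.\tag{9}$$

Since $L=O(M)$, all class probabilities below stay bounded away from zero, with probability tending to one. On such models $R$ is Lipschitz in total variation. Pinsker's inequality and convexity therefore give the following fact.

> $(*)$ If $\mathrm{KL}(P\|Q)=O(\omega^2)$, replacing $Q$ by $(1-\eta)Q+\eta P$ changes $R$ by $O(\eta\omega)$ and multiplies both divergences from $P$ by at most $1-\eta$.

By passing to subsequences, we may assume either that $\delta\to0$, in which case put $L'=L_0$, or that $\delta$ is bounded away from zero, in which case put $L'=0$. We claim that, for fixed $K\ge4$,
$$R^+(\widehat P;s,t)\le R^+(P;L',L)+O(\omega/K)+O_P(KM^{-1/2}).\tag{10}$$

Let $Q=(\pi;Q_1,\dots,Q_k)\in\mathcal B(\widehat P;s,t)$. All estimates below are uniform in $Q$. On the support of $\widehat P_l$, put $v(u)=Q_l\{u\}/\widehat P_l\{u\}$ and $v_K=\min(v,K)$. Let $(\widehat X,X)$ be the quantile coupling of $\widehat P_l$ and $P_l$, and define
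$$Q_l'(B)=Q_l(B)+\mathbf E\big[v_K(\widehat X)\big(\mathbf I_{\{X\in B\}}-\mathbf I_{\{\widehat X\in B\}}\big)\big].$$
This is a probability measure, because $Q_l\ge v_K\widehat P_l$. Its Kolmogorov distance from $Q_l$ is at most $K$ times that between $\widehat P_l$ and $P_l$. So replacing every $Q_l$ by $Q'_l$ changes $R$ by $O_P(KM^{-1/2})$.

Also $Q_l'\ge\mathbf E[v_K(\widehat X)\mid X]\,P_l$, so Jensen's inequality gives
$$\mathrm{KL}(P_l\|Q_l')\le-\widehat P_l\ln v_K\le(1+1/K)\,\mathrm{KL}(\widehat P_l\|Q_l).$$
The last step uses $\widehat P_lv\le1$, together with $\ln(v/K)\le v/(eK)\le(v-1-\ln v)/K$ for $v\ge4$. For the class probabilities,
$$\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\hat\rho\|\pi)=\mathrm{KL}(\rho\|\hat\rho)+\sum_l(\rho_l-\hat\rho_l)\ln\frac{\hat\rho_l}{\pi_l}=O_P(\sqrt s/M).$$

If $\delta\to0$, then $s\sim L_0\to\infty$, and we keep $\pi$. Otherwise $s=O(1)$, and we replace $\pi$ by $\rho$, which changes $R$ by $O_P(M^{-1/2})$. Since $\rho_l/\hat\rho_l\to1$, in both cases the resulting model lies in $\mathcal B(P;(1+2/K)L',(1+2/K)L)$ with probability tending to one. Fact $(*)$ with $\eta=2/K$ now proves (10).

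Choose a deterministic $Q\in\mathcal B(P;L',L)$ whose error is within $o(\omega)$ of the supremum. Theorem 4 and $(*)$ show that, with probability at least $1-2\delta-o(1)$,
$$U(T)\ge R^+(P;L',L)-O(\eta\omega)-o(\omega).$$
Combining this with (9) and (10), for $K$ large and $\eta$ small, proves case (i).

*Case (ii).* Here $h\ge0$, and the scores of different ratings are perfectly ordered almost surely. A new point can therefore be misranked against lower ratings or against higher ratings, but not both. Letting its score tend to $\pm\infty$ shows that $\sup\phi=C^*$.

Suppose $\mathrm{KL}(P\|Q)\le\varepsilon=o(1)$. The part $Q^\perp$ of $Q$ singular to $P$ has mass at most $\varepsilon$, and pairs drawn from the remaining part incur no loss. By Pinsker's inequality,
$$h(Q,Q)\le2h(Q^\perp,Q)\le2\varepsilon\big(\gamma(\rho)C^*+\bar w\sqrt{2\varepsilon}\big),$$
so $R(Q)\le(C^*+o(1))\varepsilon$.

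Conversely, choose $(u,l)$ with $\phi(u,l)=C^*-o(1)$. Change only $P_l$, to $(1-\beta)P_l+\beta\mathbf e_u$, where $-\rho_l\ln(1-\beta)=\varepsilon$. The resulting model $Q$ has the class probabilities of $P$ and divergence at most $\varepsilon$. Its error is
$$R(Q)=\beta\rho_l\phi(u,l)=(C^*+o(1))\varepsilon,$$
and $R((1-\eta)Q+\eta P)=(1-\eta)R(Q)$.

Since $R(\widehat P)=0$ almost surely, both arguments also apply to $\widehat P$. They give $R^+(\widehat P;s,t)=(C^*+o_P(1))L/M$. The second claim of Theorem 4, applied to the model just constructed with $\varepsilon=L/M$, proves case (ii).

In both cases the length of $I(\widehat P;s,t)$ is $O_P(R^+-R(\widehat P))$: it is $O_P(\omega)$ in case (i), and $R^-=0$ in case (ii). Dilation by $\kappa_q\to1$ therefore leaves the conclusion unchanged, as stated after Theorem 5. ∎
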